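\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\theoremstyle{definition}
\newtheorem{definition}{\indent Definition}[section]
\newtheorem{example}{\indent Example}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lsf}{\mathsf{L}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Sn}{\mathbb{S}_n}

\title{Improved Bounds for Permutation Codes\\ with Large Ulam Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation codes of length $n$ and Ulam distance $n-c\sqrt n$ are considered,
with $c$ fixed and $n$ large. For $c>2$, the Gilbert--Varshamov bound gives
$\exp(\Theta(\sqrt n))$ codewords. It is shown that for every $c>0$ there are
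codes with at least $\exp(\eta_0 c\sqrt n\ln\ln n)$ codewords, where $\eta_0>0$
is an absolute constant. The same probabilistic construction gives
$\exp(\Omega_\epsilon(k))$ codewords at distance $n-k$ whenever
$n^{4/9+\epsilon}\le k<n$. In addition, for every fixed $c>0$, the exponent of
the Singleton upper bound is reduced by a constant factor that depends on $c$.
\end{abstract}

\section{Introduction}

A permutation code consists of orderings of $n$ symbols, any two of which are
far apart in a chosen metric. Such codes go back to Slepian~\cite{slepian}. They
drew fresh attention with rank modulation for flash memories~\cite{jmsb}, where
the data is carried by the relative order of the charge levels. A cell whose
charge drifts moves to another place in this order, and the Ulam metric counts
such moves~\cite{fsm}.

Let $\cA(n,d)$ be the largest size of a code of length $n$ and Ulam distance
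$d$. General bounds were given by Farnoud, Skachek and Milenkovic~\cite{fsm}.
G\"olo\u{g}lu, Lember, Riet and Skachek~\cite{glrs} sharpened the upper bound for
some short lengths. They also evaluated the Gilbert--Varshamov bound at
$d=n-c\sqrt n$, $c>2$, and obtained $\ln\cA(n,d)\ge (I(c)-o(1))\sqrt n$ with an
explicit constant $I(c)$. Later work includes a logarithmic gain for fixed
$d$~\cite{wncv}, explicit codes of relative distance close to one~\cite{ghk},
and spectral bounds~\cite{ajmr}. We know of no published improvement of the
exponent $I(c)$. For still larger distances, Beame, Blais and
Huynh-Ngoc~\cite{bbh} and Bukh and Zhou~\cite{bz} constructed codes of polynomial
size; the latter have $n^{1/3}$ codewords and distance $n-O(n^{1/3})$.

In this work, we prove that for every fixed $c>0$ and all sufficiently large $n$,
\begin{equation}\label{eq:summary}
\eta_0\, c\sqrt n\,\ln\ln n\;\le\;\ln\cA\bigl(n,n-\lfloor c\sqrt n\rfloor\bigr)
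\;\le\;\Bigl(\frac{x_c}{2}+o(1)\Bigr)\sqrt n\,\ln n\;.
\end{equation}
Here $\eta_0>0$ is an absolute constant, and $x_c<c$ solves $x+x/(2+x^2)=c$.
The lower bound is our main result (Theorem~\ref{thm:main}). It shows that $I(c)$
can be replaced by $+\infty$ and that the restriction $c>2$ can be dropped. The
upper bound (Theorem~\ref{thm:upper}) improves on the Singleton bound, which has
$c$ in place of $x_c$. Both results are asymptotic.

\section{Notation}

We write $[n]=\{1,\dots,n\}$. A permutation in $\Sn$ is viewed as a word that
contains each letter of $[n]$ once. A word is \emph{repetition-free} if its
letters are distinct. For a word $y=y_1\cdots y_t$, a map $\pi$ on its alphabet
and a letter $a$, put
\[
\pi(y)=\pi(y_1)\cdots\pi(y_t)\;,\qquad a*y=(a,y_1)\cdots(a,y_t)\;.
\]

\begin{definition}
An \emph{alignment} of length $\ell$ of two words $x,y$ is a sequence of $\ell$
pairs of positions $(i,i')$, strictly increasing in both coordinates, such that
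$x_i=y_{i'}$ for each pair. The largest length of an alignment, that is, the
length of a longest common subsequence, is denoted by $\lsf(x,y)$.
\end{definition}

The Ulam distance between $\sigma,\tau\in\Sn$ equals
$n-\lsf(\sigma,\tau)$~\cite{fsm}. It is therefore convenient to use the
parameter $k=n-d$.

\begin{definition}
An $(n,n-k)$ \emph{code} is a set $\cC\subseteq\Sn$ with
$\lsf(\sigma,\tau)\le k$ for all distinct $\sigma,\tau\in\cC$. Its largest
possible size is $\cA(n,n-k)$.
\end{definition}

A \emph{chain} in $[N]^2$ is a set that is totally ordered by the coordinatewise
order $\le$. Two elements of a chain may share a coordinate.

\section{Counting bound for the Ulam metric}

\subsection{Known bounds}

We compare our results with the following two statements.

\begin{proposition}[\cite{fsm}]
For $0\le k<n$,
\begin{equation}\label{eq:known}
\frac{(k+1)!}{\binom{n}{k+1}}\;\le\;\cA(n,n-k)\;\le\;(k+1)!\;.
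\end{equation}
\end{proposition}

The upper estimate is the \emph{Singleton bound}. The next statement combines
the Gilbert--Varshamov bound with the large deviations of the longest increasing
subsequence of a uniform permutation.

\begin{proposition}[\cite{glrs}]\label{prop:glrs}
For fixed $c>2$ and $k=\lfloor c\sqrt n\rfloor$,
\[
\liminf_{n\to\infty}\frac{\ln\cA(n,n-k)}{\sqrt n}\;\ge\;
I(c)=2c\cosh^{-1}(c/2)-2\sqrt{c^2-4}\;.
\]
\end{proposition}

\subsection{Counting bound}

Let $\cC$ be a nonempty $(n,n-k)$ code with $k\le n-2$. For a repetition-free
word $u$ over $[n]$, let $f(u)$ be the fraction of codewords that contain $u$ as
a subsequence. Put
\[
a_j=\sum_{|u|=j}f(u)^2\;,\qquad b_j=a_j-\frac{1}{|\cC|}\binom nj\;.
\]
Then $|\cC|^2b_j$ counts the triples $(\sigma,\tau,u)$ in which $\sigma\ne\tau$
are codewords and $u$ is a common subsequence of length $j$.

\begin{proposition}
For $0\le j\le k$,
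\begin{gather}
\frac{n-j}{(j+1)^2}\;\le\;\frac{a_{j+1}}{a_j}\;\le\; n\;,\label{eq:ratio}\\
(j+1)\,b_{j+1}^2\;\le\;(k-j)\,b_j\,(b_{j+1}+2a_{j+2})\;.\label{eq:three}
\end{gather}
\end{proposition}

\begin{proof}
A word $u$ of length $j$ has $(j+1)(n-j)$ extensions $v$ by one new letter. They
satisfy $f(v)\le f(u)$ and $\sum_v f(v)=(n-j)f(u)$. Hence
\[
\frac{n-j}{j+1}f(u)^2\le\sum_v f(v)^2\le(n-j)f(u)^2\;.
\]
Summing over $u$ counts each $v$ exactly $j+1$ times and gives~\eqref{eq:ratio}.

Now fix a triple $(\sigma,\tau,u)$ as above. For each of the $j+1$ gaps of $u$,
including its two ends, let $G$ be the set of letters whose insertion in that gap
gives a common subsequence. As in~\cite{seidenberg}, classify the letters
$y\in G$ by the largest length of a common subsequence that lies in $G$ and ends
at $y$. Two letters of one class appear in opposite orders in $\sigma$ and
$\tau$. The number of classes is the length of a longest common subsequence in
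$G$. Such subsequences can be inserted in all gaps at once, so the triple has at
most $k-j$ classes in total.

Over all triples, there are thus at most $|\cC|^2(k-j)b_j$ classes, and their
sizes $s$ add up to $|\cC|^2(j+1)b_{j+1}$. Write $v^{(i)}$ for the word $v$ with
its letters in positions $i$ and $i+1$ exchanged. Inserting two letters of one
class into $u$ gives a subsequence $v$ of $\sigma$ and an index $i\in[j+1]$ such
that $v^{(i)}$ is a subsequence of $\tau$. The word $u$ and the two letters can
be read off from $(v,i)$. By the Cauchy--Schwarz inequality,
\[
\sum\binom s2\le|\cC|^2\sum_{i=1}^{j+1}\sum_{|v|=j+2}f(v)f(v^{(i)})
\le|\cC|^2(j+1)a_{j+2}\;.
\]
Finally, $(\sum s)^2$ is at most the number of classes times
$\sum s^2=\sum s+2\sum\binom s2$. This is~\eqref{eq:three}.
\end{proof}

The function $x+x/(2+x^2)$ is increasing for $x\ge0$, so it takes each value
$c>0$ at a unique point $x_c\in(0,c)$.

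\begin{theorem}\label{thm:upper}
For fixed $c>0$ and $k=\lfloor c\sqrt n\rfloor$,
\[
\limsup_{n\to\infty}\frac{\ln\cA(n,n-k)}{\sqrt n\,\ln n}\le\frac{x_c}{2}\;.
\]
\end{theorem}

\begin{proof}
Fix $x_c<x<y<c$, and put $j_0=\lceil x\sqrt n\rceil$ and
$J=\lceil y\sqrt n\rceil$. It suffices to show that $|\cC|<n\cdot J!$ for large
$n$. Suppose otherwise. By~\eqref{eq:ratio}, $a_j\ge\binom nj/j!$, and so
$(1-1/n)a_j\le b_j\le a_j$ for $j\le J$. With $\rho_j=a_{j+1}/a_j$,
inequality~\eqref{eq:three} gives
\[
1+2\rho_{j+1}\ge\Bigl(1-\frac1n\Bigr)^2\frac{j+1}{k-j}\,\rho_j
\qquad(j_0\le j\le J-2)\;.
\]
Since $x>x_c$, we have $x/(c-x)>2+x^2$. Thus there is a constant $\zeta>0$ such
that, for large $n$, the right-hand side is at least $(2+x^2+3\zeta)\rho_j$.
Also $\rho_{j_0}\ge1/(x^2+\zeta)$ by~\eqref{eq:ratio}. By induction,
$\rho_{j+1}\ge(1+\zeta)\rho_j$ throughout this range. Hence
$\rho_{J-1}\ge e^{\Omega(\sqrt n)}$, which contradicts $\rho_{J-1}\le n$.
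\end{proof}

\begin{example}
The theorem raises the Singleton bound to the power $x_c/c+o(1)$. For $c=3$ we
have $x_c=1+\sqrt[3]{5}$ and $x_c/c<0.904$. As $c\to0$, the ratio $x_c/c$ tends
to $2/3$.
\end{example}

\section{Probabilistic bounds}

\subsection{Asymptotic lower bound}

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is $\eta>0$ such that, for all sufficiently large
$n$ and all integers $k$ with $n^{4/9+\epsilon}\le k<n$,
\[
\ln\cA(n,n-k)\;\ge\;\eta\,k\,\ln\frac{\ln n}{\ln(2+n/k^2)}\;.
\]
\end{theorem}

Taking $\epsilon=1/36$ and $k=\lfloor c\sqrt n\rfloor$ gives the lower bound
in~\eqref{eq:summary}.

The proof nests several random choices, each with $2^{\Theta(k)}$ options. Two
codewords are kept apart by the first choice in which they differ. The
difficulty is that codewords that agree in the earlier choices have many common
letters in nearby positions. Each choice is therefore made from words whose
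common letters mostly appear in opposite orders. For $k$ of order $\sqrt n$,
there is room for $\Theta(\ln\ln n)$ choices.

\subsection{Words from quadratic polynomials}

Beame, Blais and Huynh-Ngoc~\cite{bbh} in effect take quadratic polynomials as
letters, and sort them by their value at a point, their derivative there, and
their leading coefficient. Bukh and Zhou~\cite{bz} improved that construction.
We borrow this idea and apply it on many scales, moving the evaluation point at
random by a smaller amount on each scale. This gives an exponential tail bound
that does not depend on the length of the word.

\begin{proposition}\label{prop:words}
Let $0<\gamma<1/5$. There are an integer $r\ge2$ and a number $\theta\in(0,1)$
with the following property. For every $R=r^h$, $h\ge1$, there is a random
repetition-free word $W$ of length $R$, over a fixed alphabet of at most
$R^{2-\gamma}$ letters, such that
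\begin{equation}\label{eq:mgf}
\sE\bigl[e^{\theta\,\lsf(w,W)}\bigr]\le2
\quad\text{for every possible value $w$ of $W$}\;.
\end{equation}
\end{proposition}

\begin{proof}
Since $5(2-\gamma)>9$, we can fix a positive integer $q$ with
$(364q^3)^3\le(2q^5)^{2-\gamma}$. Put
\[
r=2q^5,\qquad M=7q^2,\qquad K=26q,\qquad e^\theta=1+\frac1{4r}\;.
\]
For integers $x$ and $h\ge0$, let $\cP_h(x)$ be the set of polynomials
$F\in\mathbb Z[X]$ of degree at most two with
\[
|F''|/2<M^h,\qquad|F'(x)|<M^hK^h,\qquad|F(x)|<M^hK^{2h}\;.
\]
Then $\cP_0(x)=\{0\}$. For $h\ge1$, we have
$|\cP_h(x)|\le8(MK)^{3h}\le(364q^3)^{3h}\le r^{(2-\gamma)h}$.

\emph{Construction.}
We define a random word $W_h(x)$ of length $r^h$, and finally take $W=W_h(0)$.
The word $W_0(x)$ is the single letter $0$. For $h\ge1$, put $\alpha=M^{h-1}$ and
$\beta=K^{h-1}$. Choose $(s,v)$ uniformly among the $4r$ elements of
$[2q]\times[4q^4]$, and put $z=x+6s\beta$. For each of the $r$ pairs
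$(i,j)\in[2q^3]\times[q^2]$, form a \emph{piece} by adding
\[
G_{ij}(X)=6\alpha\bigl(j(X-z)^2+i\beta(X-z)+v\beta^2\bigr)
\]
to every letter of an independent copy of $W_{h-1}(z)$. The word $W_h(x)$ is the
concatenation of the pieces in the lexicographic order of $(i,j)$.

All its letters lie in $\cP_h(x)$. Indeed, by induction every letter $F$
satisfies
\[
|F''|/2<M^h,\qquad|F'(z)|<M^h(2q\beta),\qquad|F(z)|<M^h(2q\beta)^2\;.
\]
As $|x-z|\le6(2q\beta)$, Taylor's formula gives $|F'(x)|<13M^h(2q\beta)$ and
$|F(x)|<43M^h(2q\beta)^2$. This suffices, because $K^h=13(2q\beta)$.

\emph{An ordered pair of letters determines $s$.}
A nonconstant real polynomial $D$ of degree at most two has at most one real root
at which $D'\ge0$. Call this root $\xi(D)$. If $D$ is a quadratic without real
roots, let $\xi(D)$ be the zero of $D'$. We claim that, whenever $F$ occurs
before $\tilde F$ in $W_h(x)$, the difference $D=\tilde F-F$ is nonconstant,
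$\xi(D)$ is defined, and
\begin{equation}\label{eq:root}
|\xi(D)-z|<\beta\;.
\end{equation}
Note that~\eqref{eq:root} implies $|\xi(D)-x|<(12q+1)\beta<K^h$. If the two
letters lie in one piece, then~\eqref{eq:root} follows by induction from this
consequence, applied to $W_{h-1}(z)$.

Otherwise they lie in pieces $(i,j)<(i',j')$. Write
$D(z+\beta Y)=\alpha\beta^2(c_2Y^2+c_1Y+c_0)$. Then
\[
|c_0|<2,\qquad|c_1-6(i'-i)|<2,\qquad|c_2-6(j'-j)|<2\;.
\]
We must show that $\xi(D)$ corresponds to a value $|Y|<1$.
\begin{itemize}
\item Let $i'>i$, so that $c_1>4$. If $c_1^2\ge4c_2c_0$, then
$Y=-2c_0/(c_1+\sqrt{c_1^2-4c_2c_0})$ is a root with non-negative derivative, and
$|Y|\le2|c_0|/c_1<1$. If $c_1^2<4c_2c_0$, then the zero of the derivative
satisfies $|Y|=c_1/(2|c_2|)<2|c_0|/c_1<1$.
\item Let $i'=i$ and $j'>j$. Then $c_2>4>|c_1|+|c_0|$, so both complex roots
have modulus less than one. So does their mean, which is the zero of the
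derivative.
\end{itemize}
This proves the claim. In particular, $W_h(x)$ is repetition-free.

\emph{Tail bound.}
Consider two values of $W_h(x)$. If their parameters $s$ differ, then their
points $z$ are at least $6\beta$ apart, and~\eqref{eq:root} excludes a common
subsequence of length two. For a fixed $s$, the sets $G_{ij}+\cP_{h-1}(z)$ are
disjoint for different triples $(v,i,j)$. Hence words with the same $s$ and
different $v$ have no common letter. For words with the same $(s,v)$, the value
of $\lsf$ is the sum of its values on the $r$ pairs of corresponding pieces.

Let $\Phi_h$ be the supremum of $\sE[e^{\theta\lsf(w,W_h(x))}]$ over all $x$ and
all values $w$ of $W_h(x)$. We have shown that $\Phi_0=e^\theta$ and
\[
\Phi_h\le e^\theta+\frac{\Phi_{h-1}^{\,r}}{4r}\;.
\]
If $\Phi_{h-1}\le1+1/r$, then $\Phi_h\le1+(1+e)/(4r)\le1+1/r$. This
proves~\eqref{eq:mgf}.
\end{proof}

\subsection{Bounds using random substitutions}

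Fix $0<\gamma<1/5$ and $0<\delta\le\gamma/2$. Take $r$ and $\theta$ from
Proposition~\ref{prop:words}, and put
\[
\kappa=\lceil8/\theta\rceil\;,\qquad\lambda=\lceil3\kappa/\delta\rceil\;.
\]
Thus $\kappa\ge8$ and $\lambda\ge30\kappa$. Fix also an integer $B\ge10$, which
will be proportional to $k$.

We shall replace each letter of an outer word by a randomly relabelled inner
word. The next estimate controls the resulting alignments, whatever the inner
words are.

\begin{proposition}\label{prop:subst}
Let $Q,t,m$ be positive integers with $Q^\delta\ge\lambda$ and
$m\ge Q^\delta t^2$, and let $N=BQ$. Let $x_1,\dots,x_N,y_1,\dots,y_N$ be
repetition-free words of length $t$ over $[m]$. Suppose that every chain in
$\Gamma\subseteq[N]^2$ has at most $\kappa B$ elements. Let
$\pi_1,\dots,\pi_N$ be independent uniform permutations of $[m]$, and assume
that either
\begin{itemize}
\item[(a)] $(\pi'_p)$ is an independent copy of $(\pi_p)$, or
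\item[(b)] $\pi'_p=\pi_p$ for all $p$, and $p<p'$ for all $(p,p')\in\Gamma$.
\end{itemize}
Consider the words $\pi_1(x_1)\cdots\pi_N(x_N)$ and
$\pi'_1(y_1)\cdots\pi'_N(y_N)$. Say that a pair of positions lies in the
\emph{cell} $(p,p')$ if the first is in $\pi_p(x_p)$ and the second is in
$\pi'_{p'}(y_{p'})$. Then the probability that these words have an alignment of
length $\lambda B$ with all its cells in $\Gamma$ is at most $Q^{-B}$.
\end{proposition}

\begin{proof}
The cells of such an alignment form a chain in $\Gamma$. After repeating its
last element if necessary, the chain is described by two non-decreasing
sequences of length $\kappa B$ in $[N]$. The number of chains is therefore at
most
\[
\binom{N+\kappa B}{\kappa B}^2\le\bigl(e(Q/\kappa+1)\bigr)^{2\kappa B}
\le Q^{2\kappa B}\;.
\]
Given the chain, the pairs of positions can be chosen in at most
$\binom{\kappa Bt^2}{\lambda B}\le(e\kappa t^2/\lambda)^{\lambda B}
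\le(t^2/2)^{\lambda B}$ ways.

Fix a choice that is strictly increasing in both coordinates. Reveal
$\pi'_1,\pi'_2,\dots$ in this order; in case~(a), reveal all $\pi_p$ beforehand.
Suppose that $j\le t$ of the chosen pairs have their second position in
$\pi'_{p'}(y_{p'})$. They prescribe the values of $\pi'_{p'}$ at $j$ distinct
points. In both cases, the prescribed values are known before $\pi'_{p'}$ is
revealed, so they are attained with conditional probability at most
$(m-t)^{-j}\le(2/m)^j$. Altogether, the probability in question is at most
\[
Q^{2\kappa B}(t^2/m)^{\lambda B}\le Q^{(2\kappa-\delta\lambda)B}\le Q^{-B}\;.
\qedhere
\]
\end{proof}

The nesting is carried out on the following auxiliary objects. It is in the
spirit of generalized concatenation~\cite{blokh}.

\begin{definition}
A $(Q,t,m)$ \emph{array code} is a nonempty set $\cD$ of tuples
$w=(w_1,\dots,w_{BQ})$ of repetition-free words of length $t$ over $[m]$, such
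that $\sum_p\lsf(w_p,w'_p)<\lambda B$ for all distinct $w,w'\in\cD$.
\end{definition}

In the next two propositions, $Q$ and $\cD$ are required to satisfy
\begin{equation}\label{eq:size}
Q^\delta\ge\lambda\qquad\text{and}\qquad\bigl(2^B|\cD|\bigr)^2\le(Q/2)^B\;.
\end{equation}

\begin{proposition}\label{prop:step}
Let $R=r^h$, $h\ge1$. Let $\cD$ be a $(QR,t,m)$ array code, where $Q$ is an
integer, $m\ge(QR)^\delta t^2$, and~\eqref{eq:size} holds. Then, for every
integer $m'\ge QR^{2-\gamma}m$, there is a $(Q,Rt,m')$ array code of size
$2^B|\cD|$.
\end{proposition}

\begin{proof}
A \emph{colored word} is $a*W$, where $W$ is the word of length $R$ from
Proposition~\ref{prop:words} and $a$ is an independent uniform element of $[Q]$.
Draw independent tuples $u^\nu$, $\nu\in[2^B]$, each consisting of $BQ$
independent colored words. For $\nu\ne\mu$, let $Z_{\nu\mu}$ be the sum of $\lsf$
over the $BQ$ pairs of corresponding words of $u^\nu$ and $u^\mu$. Words of
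different colors have no common letter, so~\eqref{eq:mgf} gives
$\sE[e^{\theta Z_{\nu\mu}}]\le(1+1/Q)^{BQ}\le e^B$. Hence
$P(Z_{\nu\mu}>\kappa B)\le e^{-7B}$. Since $4^Be^{-7B}<1$, we can fix the tuples
so that $Z_{\nu\mu}\le\kappa B$ for all $\nu\ne\mu$.

Number the letters of $u^\nu$ consecutively as $u^\nu_1,\dots,u^\nu_N$, where
$N=BQR$. Draw independent uniform permutations $\pi^\nu_p$ of $[m]$. For each
index $(\nu,w)\in[2^B]\times\cD$, apply to $u^\nu$ the substitution
\begin{equation}\label{eq:subst}
u^\nu_p\;\longmapsto\;u^\nu_p*\pi^\nu_p(w_p)\qquad(p\in[N])\;.
\end{equation}
The result is a tuple of $BQ$ repetition-free words of length $Rt$, over a fixed
alphabet of at most $m'$ letters. We bound the sum of $\lsf$ for two distinct
indices $(\nu,w)$ and $(\mu,w')$.

If $\nu=\mu$, the sum equals $\sum_p\lsf(w_p,w'_p)<\lambda B$, because the words
of $u^\nu$ are repetition-free.

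If $\nu\ne\mu$, let $\Gamma$ consist of the pairs $(p,p')$ such that
$u^\nu_p=u^\mu_{p'}$ and $p,p'$ belong to the same coordinate of the tuple. A
chain in $\Gamma$ has at most $Z_{\nu\mu}\le\kappa B$ elements. By
Proposition~\ref{prop:subst}(a), with $QR$ in place of $Q$, the sum reaches
$\lambda B$ with probability at most $Q^{-B}$.

By~\eqref{eq:size} and the union bound, some choice of the permutations makes all
the sums smaller than $\lambda B$. The tuples are then distinct, since each has
total length $BQRt\ge\lambda B$.
\end{proof}

Next, we turn an array code into a permutation code. Now the words of a tuple
can also be aligned with words in other coordinates. We limit this by an outer
word that has only short alignments with itself away from the diagonal. This
device comes from the synchronization strings of Haeupler and
Shahrasbi~\cite{hs}.

\begin{proposition}\label{prop:top}
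Let $Q=r^h$, $h\ge1$. Let $\cD$ be a $(Q,t,m)$ array code, where
$m\ge Q^\delta t^2$ and~\eqref{eq:size} holds. If $n>3\lambda B$ and
\begin{equation}\label{eq:cover}
\frac{BQt}{2\ln n}\;\ge\;n+Q^{2-\gamma}m\;,
\end{equation}
then $\cA(n,n-3\lambda B)\ge2^{B-1}|\cD|$.
\end{proposition}

\begin{proof}
Let $W$ be the word of length $Q$ from Proposition~\ref{prop:words}, and let
$N=BQ$. For $\nu\in[2^B]$, let $u^\nu=W^\nu_1\cdots W^\nu_B$, where all the
\emph{blocks} $W^\nu_i$ are independent copies of $W$. Independently, draw
uniform permutations $\pi^\nu_p$ of $[m]$. For $w\in\cD$, let $x^{\nu,w}$ be the
word obtained from $u^\nu$ by~\eqref{eq:subst}.

\emph{Outer words.}
Let $\Gamma_{\nu\mu}$ be the set of pairs $(p,p')$ with $u^\nu_p=u^\mu_{p'}$,
where for $\nu=\mu$ we also require $p<p'$. A chain in $\Gamma_{\nu\mu}$ projects
to a chain of pairs of blocks $(i,i')\in[B]^2$, and at most
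$\lsf(W^\nu_i,W^\mu_{i'})$ of its elements project to $(i,i')$. If $\nu=\mu$,
only pairs with $i<i'$ occur, since the blocks are repetition-free.

The projection lies on one of at most $4^B$ monotone lattice paths from $(1,1)$
to $(B,B)$. Split the points of a fixed path into two sets. The first contains
$(1,1)$ and the points entered by increasing $i'$, so its values of $i'$ are
distinct. The second contains the remaining points, so its values of $i$ are
distinct. If $\nu=\mu$, discard the points with $i\ge i'$. Let $Z$ be the sum of
$\lsf(W^\nu_i,W^\mu_{i'})$ over either set. Then $\sE[e^{\theta Z}]\le2^B$. For
$\nu\ne\mu$, this follows from~\eqref{eq:mgf} by conditioning on $u^\nu$ for the
first set, and on $u^\mu$ for the second. For $\nu=\mu$, reveal the blocks in
increasing order for the first set, and in decreasing order for the second. Each
new block then enters at most one new term, paired with a block already
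revealed, and~\eqref{eq:mgf} applies.

Thus $P(Z>\kappa B/2)\le2^Be^{-4B}$. Sum over the $4^B$ pairs $(\nu,\mu)$, the
paths and the two sets. Except with probability $2(32/e^4)^B$ at most, every
chain in every $\Gamma_{\nu\mu}$ has at most $\kappa B$ elements.

\emph{Distance.}
Condition on outer words with this property. Apply
Proposition~\ref{prop:subst}, with $\Gamma=\Gamma_{\nu\mu}$, to every ordered
pair of distinct indices $(\nu,w)$, $(\mu,w')$. By~\eqref{eq:size}, the
probability that some application fails is at most $2^{-B}$. Suppose that none
fails. For $\nu\ne\mu$, every alignment is then shorter than $\lambda B$. For
$\nu=\mu$, split an alignment according to whether its cells have $p<p'$, $p>p'$
or $p=p'$. The first two parts are shorter than $\lambda B$, by the applications
to the two orderings of the pair. The third has length at most
$\sum_p\lsf(w_p,w'_p)<\lambda B$. Hence, for all distinct indices,
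\begin{equation}\label{eq:dist}
\lsf(x^{\nu,w},x^{\mu,w'})<3\lambda B\;.
\end{equation}

\emph{Passing to permutations.}
Let $\varphi(a)$ be the probability that the letter $a$ occurs in $W$, so that
$\sum_a\varphi(a)=Q$. Put $n_a=\lfloor Bt\varphi(a)/(2m\ln n)\rfloor$. In every
word $x^{\nu,w}$, attach to each occurrence of a letter $(a,y)$ an independent
uniform label from $[n_a]$, or delete it if $n_a=0$. This does not increase
$\lsf$. By~\eqref{eq:cover}, the number of labelled letters is
\[
m\sum_an_a\ge\frac{BQt}{2\ln n}-Q^{2-\gamma}m\ge n\;.
\]
Select $n$ of them in advance, and call a word \emph{complete} if it contains
them all.

Fix $(\nu,w)$, and do not condition on the outer words. A given labelled letter
arises from a given block with probability
$\varphi(a)\cdot(t/m)/n_a\ge2(\ln n)/B$, independently for the $B$ blocks. It is
therefore missing with probability at most $n^{-2}$, and the word is incomplete
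with probability at most $1/n$. By Markov's inequality, the probability that more
than half of the words are incomplete is at most $2/n$.

Since $2(32/e^4)^B+2^{-B}+2/n<1$, there is an outcome in which~\eqref{eq:dist}
holds and at least half of the words are complete. In each complete word, keep
one occurrence of each selected letter and delete everything else. The resulting
permutations still satisfy~\eqref{eq:dist}, and they are distinct because
$3\lambda B<n$.
\end{proof}

\subsection{Choice of the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k>\sqrt n\ln n$, then~\eqref{eq:known} gives
\[
\cA(n,n-k)\ge\Bigl(\frac{(k+1)^2}{e^2n}\Bigr)^{k+1}
\ge\Bigl(\frac{\ln n}{e}\Bigr)^{2k},
\]
which is enough. Assume therefore that $n^{4/9+\epsilon}\le k\le\sqrt n\ln n$.
Choose $0<\gamma<1/5$ and $0<\delta\le\gamma/2$ so that
\begin{equation}\label{eq:gamma}
(2-\gamma+\delta)(5/9-\epsilon)<1\;,
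\end{equation}
and put $g=\lceil2+2/\gamma\rceil$. Below, $n$ is large, and the implied
constants depend only on $\epsilon$.

Let $B=\lfloor k/(3\lambda)\rfloor$, and let $T$ be the least power of $r$ with
$BT\ge4n\ln n$. Then $T=\Theta((n/k)\ln n)$ and $\sqrt n\le T\le n$. Let $Q_0$ be
the least power of $r$ with
\begin{equation}\label{eq:Q0}
Q_0\ge e^{\sqrt{\ln n}}\qquad\text{and}\qquad Q_0^{\gamma-\delta}\ge2T^2/n\;.
\end{equation}
By~\eqref{eq:gamma}, $T^{2-\gamma+\delta}=o(n)$. So $T$ itself meets both
requirements, and $Q_0\le T$. Put $Q_j=Q_0^{g^j}$, and let $S\ge0$ be the largest
integer with $Q_S\le T$. For $0\le j\le S$, define the integers
\[
t_j=T/Q_j\;,\qquad m_j=\lceil Q_j^\delta\rceil\,t_j^2\;.
\]
Since $S=O(\ln\ln n)$, we have $4^{S+1}\le Q_0/2$. Also $Q_0^\delta\ge\lambda$.
Thus~\eqref{eq:size} holds whenever $Q\ge Q_0$ and $|\cD|\le2^{SB}$.

We construct a $(Q_j,t_j,m_j)$ array code $\cD_j$ of size $2^{(S-j)B}$ by
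downward induction on $j$. For $\cD_S$, take any single tuple. Given $\cD_j$ with
$j\ge1$, apply Proposition~\ref{prop:step} with $Q=Q_{j-1}$ and $R=Q^{g-1}$. Then
$QR=Q_j$ and $Rt_j=t_{j-1}$. Moreover,
\[
QR^{2-\gamma}m_j\le2Q^{1+\gamma-(\gamma-\delta)g}\,t_{j-1}^2
\le2t_{j-1}^2\le m_{j-1}\;,
\]
because $(\gamma-\delta)g\ge\gamma g/2\ge1+\gamma$. This yields $\cD_{j-1}$.

Apply Proposition~\ref{prop:top} to $\cD_0$. Condition~\eqref{eq:cover} holds,
since $BQ_0t_0/(2\ln n)\ge2n$, while
$Q_0^{2-\gamma}m_0\le2T^2Q_0^{\delta-\gamma}\le n$ by~\eqref{eq:Q0}. We obtain
\begin{equation}\label{eq:final}
\cA(n,n-k)\ge\cA(n,n-3\lambda B)\ge2^{(S+1)B-1}\;.
\end{equation}

It remains to estimate $S$. Put $\Lambda=\ln(2+n/k^2)$, so that
$\ln2\le\Lambda\le\ln n$. By the minimality of $Q_0$,
\[
\ln Q_0=O\bigl(\sqrt{\ln n}+\Lambda\bigr)=O\bigl(\sqrt{\Lambda\ln n}\bigr)\;.
\]
By the maximality of $S$, we have
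$g^{S+1}>\ln T/\ln Q_0=\Omega(\sqrt{(\ln n)/\Lambda})$. Therefore
$\ln((\ln n)/\Lambda)=O(S+1)$. As $B=\Theta(k)$, the theorem follows
from~\eqref{eq:final}.
\end{proof}

\section{Comparison of the bounds}

Table~\ref{tab:compare} sets the new bounds beside~\eqref{eq:known} and
Proposition~\ref{prop:glrs}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
\hline\hline
 & \cite{fsm}, \cite{glrs} & This work (every $c>0$)\\ \hline
Lower bound & $I(c)\sqrt n$, for $c>2$ & $\eta_0c\sqrt n\ln\ln n$\\
Upper bound & $\frac c2\sqrt n\ln n$ & $\frac{x_c}2\sqrt n\ln n$\\
\hline\hline
\end{tabular}
\medskip
\caption{Leading terms of the bounds on $\ln\cA(n,n-\lfloor c\sqrt n\rfloor)$
for fixed $c$.}
\label{tab:compare}
\end{table}

The constant $\eta_0$ given by the proof is very small, so no improvement is
claimed for short lengths. The order of growth of
$\ln\cA(n,n-\lfloor c\sqrt n\rfloor)$ is not $\sqrt n$. Where it lies between
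$\sqrt n\ln\ln n$ and $\sqrt n\ln n$ remains open.

\end{document}
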